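# A SHARP OSGOOD CRITERION FOR EVOLUTION QUASIVARIATIONAL INEQUALITIES OF GRADIENT TYPE

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the evolution inequality $f-\dot u\in\mathcal N_{K(t)}(gu)$, $f\in Fu$, in a real Hilbert space. Here $K(t)$ is a Lipschitz moving closed convex set, $F$ is Lipschitz with compact values, and $g$ is a strongly monotone Lipschitz gradient whose derivative has a given concave modulus of continuity $\omega$. In infinite dimension, all such problems are solvable if and only if $\int_0^1dr/\omega(r)=\infty$. In every dimension at least two, the same condition is equivalent to uniqueness for all such problems with single-valued $F$. When it holds, solutions are obtained as small-step limits of a projection algorithm. When it fails, in particular for every Hölder exponent below one, we construct in infinite dimension a rate-independent system with a uniformly convex energy of this regularity, an equivalent norm as dissipation and a $C^\infty$ load, which has no solution on $[0,1]$ for any initial value.

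**AMS Subject Classification:** 47J20, 49J40, 34G25, 47J40

**Key Words:** evolution quasivariational inequality, projection method, strongly monotone mapping, sweeping process, rate-independent system, Osgood condition

## 1. Introduction

A chief merit of the projection technique is that it solves quasivariational inequalities in Hilbert spaces without compactness. Liu-Ume-Kang [6] did this for the completely generalized quasivariational inequality, using only monotonicity and Lipschitz conditions. Their contraction factor exceeds one when the step $\rho$ is small. In that regime, and for translated convex sets, their algorithm becomes a time discretization of
$$f(t)-\dot u(t)\in\mathcal N_{K(t)}(gu(t)),\qquad f(t)\in Fu(t),\tag{1.1}$$
where $\mathcal N$ denotes the normal cone. It is natural to ask whether (1.1) can also be solved without compactness.

For $g=I$ and $F=0$, this is the theorem of Moreau [10]. For nonlinear $g$ or state-dependent sets, the existence theorems of Kunze-Monteiro Marques [4], [5] and Narváez-Vilches [12] assume compactness. Brokate-Krejčí-Schnabel [1] use smoothness of the sets instead. Mielke-Theil [9] obtained existence and uniqueness for rate-independent systems without compactness when $g$ is the gradient of a uniformly convex energy of class $C^3$; see also [8, Section 3.4]. Related results concern oblique subgradients in $\mathbb R^d$ [2] and one-homogeneous energies [7]. To our knowledge, it has remained undecided whether uniform convexity of a $C^2$ energy suffices for existence.

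In this paper we show that it does not, and we find the exact regularity required. Let $g$ range over the strongly monotone Lipschitz gradients whose derivative has a concave modulus $\omega$. Let $K$ and $F$ be Lipschitz, with closed convex and compact values, respectively. We prove that the Osgood condition on $\omega$ is equivalent to solvability for all data in infinite dimension. It is also equivalent to uniqueness for all data with single-valued $F$ in dimension at least two. When the condition fails, nonexistence occurs for every initial value in a system arbitrarily close to the classical one in which $g=I$ and $K(t)$ is a translated ball.

For ordinary differential equations, the corresponding criterion concerns the vector field itself; see Osgood [13], Godunov [3] and Shkarin [14]. Here all the data are Lipschitz, and the criterion appears one derivative higher. The proof of sufficiency develops the comparison argument of [9]. The main work is the proof of necessity, in which a rapidly rotating ridge on a convex body amplifies small oscillations of $g'$.

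## 2. Preliminaries

Throughout, $H$ is a real Hilbert space with closed unit ball $\mathbb B$, $CC(H)$ is the family of its nonempty closed convex subsets, and $d_H$ is the Hausdorff distance. For $K\in CC(H)$, $P_K$ is the projection onto $K$, and
$$\mathcal N_K(k)=\{\nu:\langle\nu,v-k\rangle\le0\text{ for all }v\in K\},\qquad k\in K.$$
This cone is empty for $k\notin K$. A dot denotes differentiation in time.

**Definition 2.1.** A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It is an *Osgood modulus* if $\int_0^1dr/\omega(r)=\infty$.

The quotient $\omega(r)/r$ is nonincreasing. A modulus equal to $r$ or $r\log(1/r)$ near zero is Osgood. One equal to $r^\alpha$ or $r\log^{1+\alpha}(1/r)$ near zero, where $0<\alpha<1$, is not.

**Definition 2.2.** The class $\mathcal G_\omega$ consists of the mappings $g=\nabla E$, $E\in C^2(H)$, for which there are $\delta,p,c_g>0$ such that, for all $u,v\in H$,
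$$\langle gu-gv,u-v\rangle\ge\delta\|u-v\|^2,\qquad\|gu-gv\|\le p\|u-v\|,$$
$$\|g'(u)-g'(v)\|\le c_g\,\omega(\|u-v\|).$$

**Definition 2.3.** The data $(T,g,K,F,u_0)$ are *$\omega$-admissible* if:

(i) $T>0$ and $g\in\mathcal G_\omega$;

(ii) $K:[0,T]\to CC(H)$ is $d_H$-Lipschitz with a constant $\kappa$, and $gu_0\in K(0)$;

(iii) $F:H\to2^H$ has nonempty compact values and is $d_H$-Lipschitz with a constant $\beta$.

For such data we consider the following problem. Find an absolutely continuous $u:[0,T]\to H$ and a strongly measurable $f$ such that $u(0)=u_0$, $gu(t)\in K(t)$ and $f(t)\in Fu(t)$ for all $t$, and, for almost all $t$,
$$\langle\dot u(t)-f(t),v-gu(t)\rangle\ge0\quad\text{for all }v\in K(t).\tag{2.1}$$

### Special Cases

Let $g=g_1-m$ and $Fu=N(Au,Bu,Cu)-hg_1u-f_*$, where $f_*\in H$, all the mappings are Lipschitz, and $A,B,C$ have compact values. Then (2.1) requires that $g_1u\in mu+K(t)$ and
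$$\langle\dot u+hg_1u-N(x,y,z)+f_*,\,v-g_1u\rangle\ge0\quad\text{for all }v\in mu+K(t),\tag{2.2}$$
for some $x\in Au$, $y\in Bu$, $z\in Cu$. This is the evolution form of the inequality in [6], with translated sets and $D=I$.

If $F=0$, then (2.1) is the degenerate sweeping process of [4].

If $F=0$ and $K(t)=\ell(t)+K$ with $K=-K$, then (2.1) is the rate-independent system
$$0\in\partial\Psi(\dot u)+\nabla E(u)-\ell(t),\qquad\Psi(v)=\sup_{k\in K}\langle k,v\rangle,\tag{2.3}$$
studied in [8] and [9].

**Definition 2.4.** A Lipschitz function $u$ and a bounded strongly measurable function $f$ form an *$\varepsilon$-solution* if $d(gu(t),K(t))\le\varepsilon$ and $d(f(t),Fu(t))\le\varepsilon$ for all $t$, and, for almost all $t$,
$$\langle f(t)-\dot u(t),v-gu(t)\rangle\le\varepsilon\quad\text{for all }v\in K(t).$$

## 3. Main Results

We begin with standard facts on projections.

**Lemma 3.1.** *Let $K,L\in CC(H)$. Then $k=P_Kz$ if and only if $z-k\in\mathcal N_K(k)$. Both $P_K$ and $I-P_K$ are nonexpansive. If $\nu\in\mathcal N_K(k)$ and $v\in L$, then $\langle\nu,v-k\rangle\le\|\nu\|\,d_H(K,L)$.*

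In Lemmas 3.2-3.4 the data are $\omega$-admissible for an arbitrary modulus $\omega$.

**Lemma 3.2.** *Every solution of (2.1) is Lipschitz, and $\nu=f-\dot u$ satisfies $\|\nu\|\le(p\|f\|+\kappa)/\delta$ almost everywhere.*

*Proof.* Lemma 3.1 gives $\langle\nu(t),gu(\bar t)-gu(t)\rangle\le\kappa|\bar t-t|\|\nu(t)\|$. Letting $\bar t\to t$ from both sides, we get $|\langle\nu,g'(u)\dot u\rangle|\le\kappa\|\nu\|$. Hence
$$\delta\|\nu\|^2\le\langle\nu,g'(u)(f-\dot u)\rangle\le(p\|f\|+\kappa)\|\nu\|.$$
Finally, $f$ is bounded because $u$ is bounded. □

The following is the scheme of [6] with a moving set. The selection of $f_{n+1}$ goes back to Nadler [11].

**Algorithm 3.1.** Fix $\lambda\in(0,1]$ with $\lambda<2\delta/p^2$. For $\rho\in(0,1]$ put $t_n=n\lambda\rho$, and let $K(t)=K(T)$ for $t>T$. Starting from $u_0$ and $f_0\in Fu_0$, compute
$$u_{n+1}=(1-\lambda)u_n+\lambda\{u_n-gu_n+P_{K(t_n)}(gu_n+\rho f_n)\},\tag{3.1}$$
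and choose $f_{n+1}\in Fu_{n+1}$ with $\|f_{n+1}-f_n\|\le2\beta\|u_{n+1}-u_n\|$. Let $u_\rho$ be the piecewise affine function with $u_\rho(t_n)=u_n$, and let $f_\rho=f_n$ on $[t_n,t_{n+1})$.

**Lemma 3.3.** *There is a constant $C$, independent of $\rho$, such that $(u_\rho,f_\rho)$ is a $C\rho$-solution and $\|u_\rho\|+\|\dot u_\rho\|+\|f_\rho\|\le C$ on $[0,T]$. Every sequence $\rho_i\to0$ has a subsequence along which $u_{\rho_i}(t)\rightharpoonup u(t)$ and $f_{\rho_i}(t)\rightharpoonup f(t)$ for all $t$, where $u$ and $f$ are Lipschitz.*

*Proof.* Put $\xi_n=gu_n-P_{K(t_n)}gu_n$ and $\vartheta=(1-2\lambda\delta+\lambda^2p^2)^{1/2}<1$. Then
$$\|u_{n+1}-u_n+\lambda\xi_n\|\le\lambda\rho\|f_n\|,\qquad\|\xi_n+g(u_n-\lambda\xi_n)-gu_n\|\le\vartheta\|\xi_n\|.$$
Consequently
$$\|\xi_{n+1}\|\le\vartheta\|\xi_n\|+\lambda\rho(p\|f_n\|+\kappa),\qquad\xi_0=0.$$
Let $M_n=1+\max_{i\le n}\|u_i\|$. Since $\|f_i\|\le CM_n$ for $i\le n$, we obtain $\|\xi_n\|\le C\rho M_n$ and $\|u_{n+1}-u_n\|\le C\lambda\rho M_n$. Thus $M_n\le M_0e^{Ct_n}$, and the bounds follow.

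Let $k_n=P_{K(t_n)}(gu_n+\rho f_n)$. On $(t_n,t_{n+1})$ we have $\dot u_\rho=(k_n-gu_n)/\rho$. Hence $f_\rho-\dot u_\rho\in\mathcal N_{K(t_n)}(k_n)$ and $\|k_n-gu_\rho\|\le C\rho$. By Lemma 3.1 and the Lipschitz continuity of $K$ and $F$, the pair is a $C\rho$-solution.

Also $\|f_\rho(t)-f_\rho(\bar t)\|\le C(|t-\bar t|+\rho)$. A diagonal argument on a countable dense set of times gives the last assertion. □

**Lemma 3.4.** *Let $(u^i,f^i)$ be $\varepsilon_i$-solutions with $\varepsilon_i\to0$ and $\|\dot u^i\|+\|f^i\|\le C$. Suppose that $u^i\to u$ uniformly and $f^i\to f$ pointwise, where $f$ is continuous. Then $(u,f)$ solves (2.1) with initial value $u(0)$. In particular, (2.1) is solvable if $\dim H<\infty$.*

*Proof.* Clearly $gu(t)\in K(t)$ and $f(t)\in Fu(t)$. Let $u$ be differentiable at $t<T$, and let $v\in K(t)$. Almost everywhere on $[t,t+h]$,
$$\langle f^i-\dot u^i,v-gu(t)\rangle\le\varepsilon_i+C(h+\|u^i-u\|_\infty).$$
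Integrate, let $i\to\infty$, divide by $h$ and let $h\to0$. This gives (2.1). The last assertion follows from Lemma 3.3. □

**Theorem 3.1.** *Let $\omega$ be an Osgood modulus and let the data be $\omega$-admissible. Then (2.1) has a solution. More precisely, every sequence $\rho_i\to0$ has a subsequence along which $u_{\rho_i}$ converges uniformly in norm to a solution. If $F$ is single-valued, then the solution $u$ is unique, $u_\rho\to u$ uniformly, and*
$$\int_{C\sqrt\rho}^{\|u_\rho(t)-u(t)\|}\frac{dr}{\omega(r)}\le Ct\tag{3.2}$$
*for a constant $C$ independent of $\rho$ and $t$.*

*Proof.* Let $(u,f)$ and $(\bar u,\bar f)$ be $\varepsilon$-solutions that start at $u_0$ and satisfy bounds as in Lemma 3.3. Put $\Delta=u-\bar u$ and $G=gu-g\bar u$. Testing their inequalities with $P_{K(t)}g\bar u$ and $P_{K(t)}gu$, respectively, gives
$$\langle\dot\Delta,G\rangle\le\langle f-\bar f,G\rangle+C\varepsilon.$$
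As in [9], we differentiate $\langle\Delta,G\rangle$. Since $g'$ is symmetric,
$$\frac d{dt}\langle\Delta,G\rangle=2\langle\dot\Delta,G\rangle+\langle g'(u)\Delta-G,\dot u\rangle-\langle g'(\bar u)\Delta-G,\dot{\bar u}\rangle.$$
The last two terms are bounded by $C\|\Delta\|\omega(\|\Delta\|)$. Therefore
$$\|\Delta(t)\|^2\le C\varepsilon+C\int_0^t\|\Delta\|\big(\omega(\|\Delta\|)+\|f-\bar f\|\big).\tag{3.3}$$

We shall use the following implication, for continuous $\alpha\ge0$ and $\varepsilon>0$:
$$\alpha(t)^2\le\varepsilon+2C\int_0^t\alpha\,\omega(\alpha)\ \text{ for all }t\quad\Longrightarrow\quad\int_{\sqrt\varepsilon}^{\alpha(t)}\frac{dr}{\omega(r)}\le Ct.\tag{3.4}$$
It holds because the square root $Y$ of the majorant satisfies $\dot Y\le C\omega(Y)$.

Take a subsequence $(u^i,f^i)$ with pointwise weak limit $(u,f)$, as in Lemma 3.3. The function $\alpha(t)=\limsup_i\|u^i(t)-u(t)\|$ is Lipschitz. We claim that
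$$\limsup_i\|f^i(t)-f(t)\|\le\beta\alpha(t).\tag{3.5}$$
Fix $t$ and pass to a subsequence realizing this upper limit. Choose $y_i\in Fu(t)$ with $\|f^i(t)-y_i\|\le\beta\|u^i(t)-u(t)\|+C\rho_i$. Since $Fu(t)$ is compact, we may assume that $y_i\to y$. Weak convergence gives
$$\|f^i(t)-y\|^2=\|f^i(t)-f(t)\|^2+\|f(t)-y\|^2+o(1),$$
and (3.5) follows.

Apply (3.3) to $u^i$ and $u^j$, and let first $j\to\infty$ and then $i\to\infty$. On the left we use weak lower semicontinuity of the norm. On the right we use Fatou's lemma for bounded sequences, (3.5), the inequality $\omega(2r)\le2\omega(r)$, and the bound $r\le C\omega(r)$ on bounded intervals. We obtain
$$\alpha(t)^2\le C\int_0^t\alpha\,\omega(\alpha).$$
By (3.4) with $\varepsilon\to0$ and the Osgood condition, $\alpha=0$. The functions $u^i$ are equi-Lipschitz, so they converge uniformly. By (3.5) and Lemma 3.4, the limit is a solution.

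If $F$ is single-valued, then $\|f-\bar f\|\le\beta\|\Delta\|+2\varepsilon$ in (3.3). Lemma 3.2 and (3.4) now give uniqueness and (3.2), and (3.2) implies uniform convergence. □

We turn to necessity. Suppose that $\omega$ is not an Osgood modulus.

Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,\frac12]$, is positive on $(-\infty,1)$, and vanishes on $[1,\infty)$. Fix also a smooth function $\chi_0\not\equiv0$ with $0\le\chi_0\le1$ and support in $[1,2]$. Let $\eta>0$ be small, and put $\eta_1=\eta+\omega(\eta)\le\frac12$. In the construction below, $C$ and the constants in $O(\cdot)$ do not depend on $\eta$.

The function $\tilde\omega(r)=-\int_{1/2}^1\omega(r\sigma)\chi'(\sigma)\,d\sigma$ is smooth and nondecreasing for $r>0$. It satisfies $\omega/2\le\tilde\omega\le\omega$. Differentiating the kernel after a change of variables gives $|\tilde\omega^{(i)}(r)|\le C\omega(r)r^{-i}$ for $i\le3$.

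Put $r(s)=0$ for $s\le0$. For $s>0$, define $r(s)\in(0,\eta)$ and $\theta(s)$ by
$$\int_0^{r(s)}\frac{d\sigma}{\tilde\omega(\sigma)\chi(\sigma/\eta)}=s,\qquad\theta(s)=\int_1^s\frac{d\sigma}{r(\sigma)}.$$
This is possible because the first integral converges at $0$ and diverges at $\eta$. From now on $r$ stands for $r(s)$. It is nondecreasing and $1$-Lipschitz, and for $s>0$,
$$r'=\tilde\omega(r)\chi(r/\eta),\qquad|r^{(i)}|\le C\omega(r)r^{1-i}\quad(1\le i\le4).\tag{3.6}$$
Since $\omega$ is not Osgood, $\omega(\sigma)/\sigma\to\infty$ as $\sigma\to0$. We can therefore fix $s_1\in(0,1]$ such that
$$r\le\eta/2\quad\text{and}\quad r'/r\ge3\qquad\text{on }(0,s_1].\tag{3.7}$$

**Lemma 3.5.** *Let $e_1$ be a unit vector and write $s=\langle w,e_1\rangle$. Suppose that $\Pi\in C^1(H)$ vanishes for $s\le0$, is of class $C^3$ for $s>0$, and satisfies there*
$$\|D^i\Pi(w)\|\le C\omega(r)r^{2-i},\qquad i=2,3.\tag{3.8}$$
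*For small $\eta$, the mapping $g=(I+\nabla\Pi)^{-1}$ belongs to $\mathcal G_\omega$, $g0=0$, and $\|g'-I\|\le C\eta_1$ everywhere.*

*Proof.* The Hessian tends to zero uniformly as $s\downarrow0$, so $\Pi\in C^2(H)$ and $\|D^2\Pi\|\le C\eta_1$.

Take $w,\bar w$ at distance $h>0$, with $s\ge\bar s$. If $r(s)\le2h$, both Hessians have norm at most $C\omega(h)$. Otherwise $r\ge h$ on the segment joining the points, and there $\|D^3\Pi\|\le C\omega(h)/h$. In both cases $\|D^2\Pi(w)-D^2\Pi(\bar w)\|\le C\omega(h)$.

Finally, $g$ is the gradient of the convex conjugate of $\frac12\|w\|^2+\Pi(w)$, and $g'(u)=(I+D^2\Pi(gu))^{-1}$. The assertions follow. □

Let $\dim H\ge4$. Choose orthonormal vectors $e_0,e_1$ and an orthogonal decomposition
$$H=\mathbb Re_0\oplus\mathbb Re_1\oplus Z,\qquad Z=X\oplus X\oplus Z_0,$$
and write $w=(a,s,z)$. The space $X$, operators $J(r)$ on $X$ and vectors $b(r)\in X$ are chosen as follows.

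- If $\dim H<\infty$, take $X=\mathbb R$, $J=1$ and $b=0$.
- If $\dim H=\infty$, take $X=\ell^2$, let $J(r)$ be diagonal with entries $J_k(r)=1-\chi(2^kr)$, and let $b(r)$ have coordinates $b_k(r)=\chi_0(2^kr)$, $k\ge1$.

In both cases $\|J\|,\|b\|\le1$, and their derivatives of order $i\le3$ are $O(r^{-i})$.

For $s>0$, let $R(s)$ be the rotation of $Z$ given by
$$R(s)(x,y,z_0)=(x\cos\theta-y\sin\theta,\ x\sin\theta+y\cos\theta,\ z_0).$$
In the rotating coordinates $(x,y,z_0)=R(s)^{-1}z$, define
$$\Pi(w)=\chi(\|z\|^2/r^2)\,\langle V(s,x),y\rangle,\qquad V(s,x)=r'\big(7J(r)x+r^6b(r)\big),\tag{3.9}$$
and let $\Pi=0$ for $s\le0$.

On the support of $\Pi$ we have $\|z\|\le r$. By (3.6) and $\theta'=1/r$, each differentiation costs at most a factor $C/r$. Thus (3.8) holds for $0\le i\le3$, and we define $g$ by Lemma 3.5. Since $\nabla_z\Pi=r'r^6R(s)(0,b,0)$ at $z=0$, (3.8) also gives
$$\|\nabla_z\Pi\|+r\|\partial_s\nabla_z\Pi\|\le C\eta_1(\|z\|+r^5).\tag{3.10}$$

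Next we construct the convex set. Put $\Sigma(0)=\{0\}$, and for $s>0$ put
$$\Sigma(s)=\{R(s)(x,0,0):\|x\|\le r^5\},\qquad\psi(w)=\chi(s)r^3d(z,\Sigma(s)).$$
Let $\psi=0$ for $s\le0$. The disc $\Sigma(s)$ moves with Hausdorff speed $O(r^4)$. Define
$$\mathbf n=e_0-e_1,\qquad\Phi(w)=\langle\mathbf n,w\rangle+\tfrac12\|w\|^2+\psi(w),\qquad K_1=\{w:\Phi(w)\le0\}.$$

**Lemma 3.6.** *For small $\eta$, the set $K_1$ is closed and convex, and $0\in K_1\subset-\mathbf n+\sqrt2\,\mathbb B$. The function $\psi$ is $C\eta$-Lipschitz for $\|z\|\le2$. Every $\nu\in\mathcal N_{K_1}(w)$ has the form*
$$\nu=\gamma(\mathbf n+w+\zeta),\qquad\gamma\ge0,\quad\|\zeta\|\le C\eta,$$
*with $\gamma=0$ if $\Phi(w)<0$. If $0<s<\frac12$ and $\Phi(w)=0$, then the $Z$-component of $\zeta$ is $r^3\xi$, where $\xi$ is a subgradient of $d(\cdot,\Sigma(s))$ at $z$.*

*Proof.* The function $h(z,\sigma)=\inf_{\|x\|\le\sigma}\|z-(x,0,0)\|$ is convex, Lipschitz and positively homogeneous on $Z\times[0,\infty)$. We have $\psi=h\circ\Lambda$, where
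$$\Lambda(w)=\chi(s)\big(r^3R(s)^{-1}z,\ r^8\big)\quad(s>0),\qquad\Lambda(w)=0\quad(s\le0).$$
For $\|z\|\le2$ the map $\Lambda$ is of class $C^2$, with $D\Lambda=O(r^2)$ and $D^2\Lambda=O(r)$. This gives the Lipschitz bound. It also gives, for $0\le\sigma\le1$,
$$\psi((1-\sigma)w+\sigma\bar w)\le(1-\sigma)\psi(w)+\sigma\psi(\bar w)+C\eta\,\sigma(1-\sigma)\|w-\bar w\|^2.$$
Hence $\Phi$ is convex for $\|z\|\le2$. Since $\psi\ge0$, the set $K_1$ lies in the stated ball, and it is closed and convex.

As $\Phi(-\mathbf n)=-1$, the normal cone at a point with $\Phi(w)=0$ is $\mathbb R_+\partial\Phi(w)$. An element of $\partial\Phi(w)$ is $\mathbf n+w+\zeta$, where $\zeta$ is a Fréchet subgradient of $\psi$. Its $Z$-component is then a subgradient of the convex function $z\mapsto\psi(a,s,z)$. □

For $\tau\in\{0,1\}$, consider the following autonomous case of (2.1):
$$2e_0-\tau u-\dot u\in\mathcal N_{K_1}(gu).\tag{3.11}$$
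The next lemma shows that its solutions are trapped in the rotating disc, and identifies their motion there.

**Lemma 3.7.** *There is $T_0>0$ such that the following holds for all small $\eta$. Let $u$ solve (3.11) on $[0,T]$, $T\le T_0$, and write $w=gu=(a,s,z)$. Suppose that at $t=0$,*
$$\Phi(w)=0,\qquad\|w\|\le T_0,\qquad s\ge0,\qquad z\in\Sigma(s).$$
*Then $\frac12\le\dot s\le2$ almost everywhere, and for $t>0$ we have $z=R(s)(r^5q,0,0)$ with $\|q\|\le1$. As a function of $s>0$, $q$ is locally Lipschitz and satisfies almost everywhere*
$$q'=\frac{r'}r\big(7J(r)-5\big)q+r'b(r)-(c+\mu)q,\tag{3.12}$$
*where $c,\mu$ are scalar functions, $0\le c\le3$, $\mu\ge0$, and $\mu=0$ wherever $\|q\|<1$.*

*Proof.* *Step 1. The solution stays on the boundary.* Take $T_0\le1$. Lemma 3.2 and Gronwall's inequality give $\|\dot u\|+\|\dot w\|\le C$ and $\|u\|+\|w\|\le CT_0$. By Lemmas 3.5 and 3.6, the multiplier $\gamma$ is bounded, and
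$$\dot w=2e_0-\gamma\mathbf n+O(T_0+\eta_1),\qquad\frac d{dt}\Phi(w)=2-2\gamma+O(T_0+\eta_1).$$
Where $\Phi(w)<0$ we have $\gamma=0$, so $\Phi(w)$ increases there if $T_0$ and $\eta$ are small. Since it starts at zero, $\Phi(w)\equiv0$. Thus $\gamma$ and $\dot s$ both equal $1+O(T_0+\eta_1)$. We fix $T_0$ so that, for small $\eta$, both lie in $[\frac34,\frac54]$ and $s<\frac12$. In particular, $s>0$ for $t>0$.

*Step 2. A bound for $z$.* The $Z$-component of $u$ is $U=z+\nabla_z\Pi$, and
$$\dot U=-\tau U-\gamma(z+r^3\xi).\tag{3.13}$$
Put $d=d(z,\Sigma(s))$. Then $\|\xi\|\le1$, and $\langle\xi,z\rangle\ge d$ because $0\in\Sigma(s)$.

Suppose that $\|U\|>3r^5$. For small $\eta$, (3.10) implies that $\|z\|\ge2r^5$ and $\|U-z\|\le\|z\|/4$. Then $d\ge\|z\|/2$, so both $\langle z,U\rangle$ and $\langle\xi,U\rangle$ are nonnegative. By (3.13), $\|U\|$ is nonincreasing at such times. Initially $\|U\|\le3r^5$, and $r(s(t))$ increases. Hence, at all times,
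$$\|U\|\le3r^5,\qquad\|z\|\le4r^5.$$

*Step 3. The solution stays in the disc.* For almost all $t>0$,
$$\dot U=(I+D_z^2\Pi)\dot z+\dot s\,\partial_s\nabla_z\Pi.$$
Step 2, (3.10) and (3.13) give $\dot z=-\gamma r^3\xi+O(\eta_1r^3)$. Where $d>0$, the vector $\xi$ is the unit gradient of the distance function, so
$$\dot d\le\langle\xi,\dot z\rangle+Cr^4\le-(\gamma-C\eta_1)r^3<0.$$
Since $d$ is continuous and vanishes at $t=0$, it vanishes identically.

*Step 4. The motion in the disc.* Now $z=R(s)(x,0,0)$ with $\|x\|\le r^5$. The cutoff in (3.9) equals one near this point. Therefore
$$U=R(s)\big(x,V(s,x),0\big).$$
Since $R^{-1}R'(x,y,z_0)=r^{-1}(-y,x,0)$, the first component of $R^{-1}dU/ds$ is $x'-V/r$.

Also $\xi\in\mathcal N_{\Sigma(s)}(z)$. So the first component of $R^{-1}\xi$ is a nonnegative multiple of $x$, and it is zero if $\|x\|<r^5$. Thus (3.13) yields
$$x'=V(s,x)/r-(c+\mu)x,\qquad c=(\gamma+\tau)/\dot s\in[0,3],\tag{3.14}$$
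with $\mu$ as stated. Substituting $x=r^5q$ gives (3.12). □

**Theorem 3.2.** *Let $\omega$ be a modulus that is not Osgood, let $\dim H\ge4$, and let $\varepsilon>0$. There are $g\in\mathcal G_\omega$ with $g0=0$ and $\sup\|g'-I\|\le\varepsilon$, a bounded set $K_1\in CC(H)$ containing $0$, and a unit vector $e_0$, such that for $\tau\in\{0,1\}$ the problem (3.11) with $u(0)=0$ has:*

(a) *no solution on any interval $[0,T]$, $T>0$, if $\dim H=\infty$;*

(b) *two solutions on some interval $[0,T]$ that differ at every $t\in(0,T]$, if $\dim H<\infty$.*

*Proof.* We use the objects constructed above, with $\eta$ small.

(a) Suppose that a solution exists. Lemma 3.7 applies on some interval $0<s\le s_2$, where $s_2\le s_1$. By (3.14), the coordinates of $x=r^5q$ satisfy
$$x_k'=\Big(7\frac{r'}rJ_k(r)-c-\mu\Big)x_k+r'r^5b_k(r),\qquad x_k(0)=0.$$
For fixed $k$ the coefficient of $x_k$ is bounded above, since $J_k(r)=0$ for $r\le2^{-k-1}$. Moreover $b_k\ge0$, and $b_k(r)=0$ for $r\le2^{-k}$. Gronwall's inequality, applied to $\min(x_k,0)^2$ and to $x_k^2$, shows that
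$$q_k\ge0,\qquad q_k=0\ \text{ while }r\le2^{-k}.\tag{3.15}$$
Since $J_k(r)=1$ for $r\ge2^{-k}$, it follows that $J(r)q=q$. Hence
$$q'=\Big(2\frac{r'}r-c-\mu\Big)q+r'b(r),\qquad2\frac{r'}r-c\ge\frac{r'}r,\tag{3.16}$$
where the inequality comes from (3.7).

Where $\|q\|<1$, we have $\mu=0$ and $\langle b,q\rangle\ge0$, so $(\|q\|^2)'\ge0$. Where $\|q\|=1$, this derivative vanishes almost everywhere. Thus $\|q\|$ is nondecreasing, and there are two cases.

Suppose first that $\|q(s_*)\|<1$ for some $s_*\in(0,s_2]$. Then $\mu=0$ on $(0,s_*]$, and (3.16) gives $(q_k/r)'\ge r'b_k(r)/r$. For every $k$ with $2^{1-k}\le r(s_*)$, we obtain
$$q_k(s_*)\ge r(s_*)\int_1^2\frac{\chi_0(\sigma)}\sigma\,d\sigma>0.$$
This bound does not depend on $k$, which contradicts $q(s_*)\in\ell^2$.

Suppose next that $\|q\|\equiv1$. Then $\langle q',q\rangle=0$, and multiplying (3.16) by $q'$ gives $\|q'\|\le r'$. Hence $\|q(s_2)-q(s)\|\le r(s_2)$ for $0<s<s_2$. By (3.15), $q(s)\rightharpoonup0$ as $s\to0$. Therefore $1=\|q(s_2)\|\le r(s_2)<1$, again a contradiction.

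(b) For small $\sigma>0$, choose $a_\sigma$, with $a_\sigma\to0$ as $\sigma\to0$, so that the points
$$w_\sigma^\pm=\big(a_\sigma,\ \sigma,\ \pm R(\sigma)(r(\sigma)^5,0,0)\big)$$
lie on the sphere $\|w+\mathbf n\|=\sqrt2$. Then $\Phi(w_\sigma^\pm)=0$. Let $T=\min(T_0,s_1/4)$. By Lemma 3.4, (3.11) has solutions on $[0,T]$ with $gu(0)=w_\sigma^\pm$.

Lemma 3.7 applies to them, and $s\le s_1$ throughout. Since $J=1$ and $b=0$, (3.16) holds and $|q|$ is nondecreasing. Hence $q\equiv\pm1$.

These solutions are equi-Lipschitz. Letting $\sigma\to0$ along a subsequence and using Lemma 3.4, we obtain two solutions with $u(0)=0$. They satisfy $s(t)\ge t/2$ and $z=\pm R(s)(r^5,0,0)$, respectively, so they differ at every $t>0$. □

**Remark 3.1.** Put $m=I-g$ and $K(u)=mu+K_1$. For $\tau=1$, (3.11) is the quasivariational inequality $2e_0-u-\dot u\in\mathcal N_{K(u)}(u)$. By Lemma 3.1,
$$\|P_{K(x)}z-P_{K(y)}z\|\le\varepsilon\|x-y\|\quad\text{for all }x,y,z\in H.$$
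For small $\varepsilon$, its stationary form therefore satisfies the hypotheses of [6, Theorem 3.1] with $\rho=1$. In infinite dimension the evolution from $0$ nevertheless does not exist. By Lemma 3.4, no sequence $u_{\rho_i}$ with $\rho_i\to0$ then converges uniformly on any interval $[0,T]$. Activating coordinates at times that accumulate at zero is in the spirit of the counterexamples to Peano's theorem [3], [14].

We now pass to rate-independent systems and remove the dependence on the initial value.

**Theorem 3.3.** *Let $\omega$ be a modulus that is not Osgood, let $\dim H\ge4$, and let $0<\varepsilon<1$. There are $g=\nabla E\in\mathcal G_\omega$, a symmetric set $K\in CC(H)$ and a load $\ell\in C^\infty([0,1],H)$ such that*
$$\sup\|g'-I\|\le\varepsilon,\qquad(1-\varepsilon)\mathbb B\subset K\subset\mathbb B,$$
*and, for every initial value $u_0$ with $gu_0\in\ell(0)+K$, the system (2.3) on $[0,1]$ has:*

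(a) *no solution, if $\dim H=\infty$;*

(b) *at least two solutions, if $\dim H<\infty$.*

*Proof.* We may assume that $\varepsilon<1/10$, and we take $\eta$ small in terms of $\varepsilon$. The idea is to give $K_1$ a corner at the origin and to drive every solution into it. Put
$$\mathbf v=e_0+e_1,\qquad\mathbf m=\mathbf n-2\varepsilon\mathbf v,\qquad Q=\{w:\langle\mathbf m,w\rangle+\varepsilon\|w\|\le0\},$$
$$K_2=K_1\cap Q,\qquad K_3=K_2\cap(-2\mathbf n-K_2).$$
The closed convex cone $Q$ contains $\mathbf v$ and $-2\mathbf n$ in its interior. Near $-2\mathbf n$ we have $\psi=0$, so $K_2$ coincides there with the ball $-\mathbf n+\sqrt2\,\mathbb B$. Consequently $K_3$ coincides with $K_1\cap Q$ near $0$.

If $\|w+\mathbf n\|\le\sqrt2(1-4\varepsilon)$, then
$$\langle\mathbf m,w\rangle+\varepsilon\|w\|\le(-8+4+2\sqrt2)\varepsilon<0,\qquad\Phi(w)\le(1-4\varepsilon)^2-1+2\eta^3<0.$$
Thus $\mathbf n+K_3$ is symmetric and lies between $\sqrt2(1-4\varepsilon)\mathbb B$ and $\sqrt2\,\mathbb B$.

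Let $\ell_0(t)=-t\mathbf m$ for $-6/\varepsilon\le t\le0$, and $\ell_0(t)=-2te_0$ for $0\le t\le T$. Consider a solution of
$$\nu:=-\dot u\in\mathcal N_{K_3}(w),\qquad w=gu-\ell_0(t),\qquad-6/\varepsilon\le t\le T.\tag{3.17}$$
Lemma 3.2 gives $\|\nu\|\le3$.

For $t<0$ we have $\dot w=\mathbf m-\nu+O(\eta_1)$. Since $w\in Q$ and $\langle\nu,w\rangle\ge0$,
$$\frac12\frac d{dt}\|w\|^2\le-(\varepsilon-C\eta_1)\|w\|\le-\frac\varepsilon2\|w\|.$$
Initially $\|w\|\le2\sqrt2<3$. Therefore $w(0)=0$ and $u(0)=0$, whatever the initial value was.

For $t>0$ we have $\dot w=\mathbf n+\mathbf v-\nu+O(\eta_1)$. Put $\mathbf v_1=\mathbf v-\eta_1\mathbf n$. For small $t>0$ the point $t\mathbf v_1$ lies in $K_3$, so $\langle\nu,w-t\mathbf v_1\rangle\ge0$. Using also $\langle\mathbf n,w\rangle\le0$ and $\|w\|\le Ct$, we get
$$\frac12\frac d{dt}\|w-t\mathbf v_1\|^2\le(1+\eta_1)\langle\mathbf n,w-t\mathbf v_1\rangle+C\eta_1t\le C\eta_1t.$$
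Hence $\|w(t)/t-\mathbf v\|\le C\sqrt{\eta_1}$, and
$$w(t)\in\operatorname{int}Q\quad\text{for all small }t>0.\tag{3.18}$$
At these times $\mathcal N_{K_3}(w)=\mathcal N_{K_1}(w)$. Since $\Pi$ does not depend on the coordinate $a$, we have $g(u+2te_0)=gu+2te_0=w$. So $u+2te_0$ solves (3.11) on a short interval, with $\tau=0$ and initial value $0$.

If $\dim H=\infty$, this contradicts Theorem 3.2(a). Thus (3.17) has no solution, for any $T>0$.

If $\dim H<\infty$, Lemma 3.4 gives a solution on $[-6/\varepsilon,0]$ from each admissible initial value, and it ends at $0$. The proof of (3.18) applies unchanged, with $K_1$ in place of $K_3$, to the two solutions of Theorem 3.2(b) for $\tau=0$. For small $T$, subtracting $2te_0$ from them gives two different continuations of (3.17).

It remains to make the load smooth. Take a $C^\infty$ increasing bijection $\varsigma:[0,1]\to[-6/\varepsilon,T]$ whose derivative is positive except at $\varsigma^{-1}(0)$, where all its derivatives vanish. Then $\ell_0\circ\varsigma$ is smooth. Since normal cones are cones, $u\mapsto u\circ\varsigma$ maps solutions to solutions. The inverse change of time gives a solution away from $t=0$. That function is continuous at $0$ and has bounded derivative by Lemma 3.2, so it is a solution on the whole interval.

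Finally, take $K=\mathbf n+K_3$ and $\ell=\ell_0\circ\varsigma-\mathbf n$, dilate the problem by $1/\sqrt2$, and replace $\varepsilon$ by $\varepsilon/4$. □

**Remark 3.2.** In Theorem 3.3 the dissipation $\Psi$ is a norm with $(1-\varepsilon)\|v\|\le\Psi(v)\le\|v\|$. For a uniformly convex differentiable energy and a $C^1$ load, energetic solutions are Lipschitz and satisfy (2.3); see [9] and [8, Section 3.4]. Hence part (a) also excludes energetic solutions.

**Theorem 3.4.** *Let $\omega$ be a modulus and let $\dim H\ge2$. The following statements are equivalent:*

(i) *$\omega$ is an Osgood modulus;*

(ii) *problem (2.1) has at most one solution for all $\omega$-admissible data with single-valued $F$.*

*If $\dim H=\infty$, they are also equivalent to:*

(iii) *problem (2.1) has a solution for all $\omega$-admissible data.*

*Proof.* By Theorem 3.1, (i) implies (ii) and (iii). By Theorem 3.2(a), (iii) implies (i) in infinite dimension. It remains to find two solutions when $\omega$ is not Osgood and $\dim H\ge2$.

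Take orthonormal vectors $e_1,e_2$, and let $r,\theta,s_1$ be as above. Put $\pi(s)=0$ for $s\le0$, and for $s>0$ put
$$\pi(s)=-16\int_0^sr'\sin2\theta,\qquad e(s)=e_1\cos\theta+e_2\sin\theta.$$
By (3.6) and Lemma 3.5, the inverse $g$ of $w\mapsto w+\pi(\langle w,e_1\rangle)e_1$ belongs to $\mathcal G_\omega$. Relate time to $s\in[0,s_1]$ by the bi-Lipschitz substitution $t=s+\pi(s)$, and set
$$F\equiv e_1,\qquad u_0=0,\qquad K(0)=\{0\},\qquad K(t)=\{se_1+xe(s):|x|\le r^2\}.$$
These data are $\omega$-admissible, and $u=te_1$ is a solution.

We seek a second solution with $gu=se_1+x(s)e(s)$ and $0<x<r^2$. Then $u=te_1+W$, where
$$W=xe+\big(\pi(s+x\cos\theta)-\pi(s)\big)e_1.$$
It suffices that $W$ be Lipschitz and $\langle W',e\rangle=0$.

Put $y=\langle W,e\rangle$. For small $\eta$ we have $\frac12\le\partial y/\partial x\le2$, and $y=0$ at $x=0$. Thus $x$ is a smooth function of $(s,y)$ in the region $s>0$, $|x|<r^2$. The condition $\langle W',e\rangle=0$ becomes the scalar differential equation
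$$y'=\langle W,e'\rangle=-\frac{\sin\theta}r\big(\pi(s+x\cos\theta)-\pi(s)\big)=x\Big(8\frac{r'}r\sin^22\theta+O(1)\Big).$$
The last equality follows from Taylor's formula, $|\pi''|\le C/r$ and $|x|\le r^2$.

Solve this equation backward from a small value $y(s_1)>0$. The solution stays positive by local uniqueness. As long as $x<r^2$,
$$(\log y)'\ge4\frac{r'}r\sin^22\theta-C=2\frac{r'}r-\frac12r'(\sin4\theta)'-C.$$
By (3.6) and (3.7), $r'$ is monotone and bounded by one on $(0,s_1]$. Integration by parts bounds the integral of $r'(\sin4\theta)'$ uniformly. Hence
$$\frac{y(s)}{r(s)^2}\le C\,\frac{y(s_1)}{r(s_1)^2}.$$
If $y(s_1)$ is small enough, the solution therefore extends to $(0,s_1]$ with $0<x\le r^2/2$. In this region $y'$, $\partial y/\partial s$ and $xe'$ are bounded. So $x$ and $W$ are Lipschitz, and they tend to zero as $s\to0$. This gives the second solution. □

**Remark 3.3.** For systems of the form (2.3) with $g\in\mathcal G_\omega$ and Lipschitz loads, Theorem 3.1 lowers the smoothness required in [9] to an Osgood modulus for the Hessian, and Theorem 3.3 shows that no other concave modulus suffices. Theorem 3.3(a) also shows that compactness cannot simply be omitted from the existence theorems in [4] and [12], even for gradient mappings close to the identity. The criterion concerns the whole class $\mathcal G_\omega$ and does not classify individual energies. For the special form (2.3), we do not decide whether the Osgood condition is necessary for uniqueness in dimensions two and three.
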